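\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Adv}{\mathrm{Adv}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{The Efficient Value of Massart Bandits with Unequal Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$-arm contextual bandits whose expected rewards are sorted by an unknown linear score with margin $\gamma$. In place of one common reward gap, we promise a gap $\Delta_j$ between the arms of ranks $j$ and $j+1$, and ask how much of this promise an efficient learner can collect. The best arm beats a random arm by at least $W=\sum_j(1-j/k)\Delta_j$ per round, and an inefficient learner approaches $W$ within $\widetilde O(\gamma^{-2})$ rounds. We identify the corresponding value for efficient learners as
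\[
V=\sum_{j=1}^{k-1}\frac{1}{j(j+1)}\ \min_{0\le o\le k-1-j}\ \sum_{i=1}^{j} i\,\Delta_{o+i},
\]
which can be $(k-1)^2$ times smaller than $W$. We give a polynomial-time algorithm that approaches $V$ within $\widetilde O(\gamma^{-2})$ rounds, even without knowing the gaps. Conversely, for every $k$ and every choice of gaps, and a large enough constant reward range, an efficient Statistical Query (SQ) algorithm needs the equivalent of $\gamma^{-3+o(1)}$ samples to exceed $V$ by a constant.

In general, a larger polynomial budget does not recover $W$. When only the top gap is promised, every SQ algorithm of polynomial complexity is limited to an $O(1/k)$ fraction of it.
\end{abstract}

\section{Introduction}

A semi-random noise model promises a minimum signal strength and lets an adversary strengthen the signal at will. The standard example is Massart noise \cite{MN06}, where each label is flipped with an unknown probability of at most $\eta$. For halfspaces, efficient algorithms collect exactly what is promised. Error $\eta+\eps$ is achievable in polynomial time \cite{DGT19,CKMY20}, while doing substantially better on less noisy instances is hard, both for Statistical Query (SQ) algorithms \cite{DK22,NT22} and under lattice assumptions \cite{DKMR22}. In this work we show that, with three or more actions, even the promised value can be out of reach.

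\paragraph{Online Learning with Massart Noise}
The online model is due to \cite{BPS09}. Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ24} gave the first efficient learner for $\gamma$-margin halfspaces, with $\eta T+O(T^{3/4}/\gamma)$ mistakes. It weights each example by the inverse of its current margin. Sharper forms of this reweighting led to offline learners with $\widetilde O(1/(\gamma\eps)^2)$ samples \cite{CKST24,DZ24} and to learners for drifting halfspaces \cite{MCDD26}.

\paragraph{Massart Bandits}
The work \cite{DKTZ24} also introduced a $k$-arm model, related to the noisy linear rankings of \cite{FKKT22}. A hidden linear score ranks the arms, and consecutive arms differ in expected reward by at least a common amount $\delta$. Their algorithm earns $(1-1/k)\delta T-o(T)$ more than random play, and they ask whether this is optimal for $k>2$.

\paragraph{Unequal Gaps}
A common gap is a restrictive promise. It forces $\delta\le 1/(k-1)$ for rewards in $[0,1]$, and it vanishes as soon as two poor arms are equally poor. It also looks unnecessary for the guarantee of \cite{DKTZ24}: a gap of $\delta$ between the two best arms already puts the best arm $(1-1/k)\delta$ above the average. We therefore give each rank its own gap.

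\begin{definition}[Gap Profiles]
A gap profile is a vector $\Delta\in\R_{\ge0}^{k-1}$. Let $\pi$ be a ranking of $[k]$, where $\pi(1)$ is the best arm. The mean vectors \emph{admissible} for $\pi$ are
\[
\K_\pi=\{\mu\in\R^k:\ \mu_{\pi(j)}-\mu_{\pi(j+1)}\ge\Delta_j\text{ for all }j<k\}.
\]
\end{definition}

\begin{definition}[Massart Bandits with a Gap Profile]\label{def:model}
Fix a profile $\Delta$, parameters $\gamma,M>0$, and an unknown unit vector $w^*\in\R^d$. In each round $t=1,\dots,T$:
\begin{enumerate}
\item Based on the past, the adversary picks a context $X=(x_1,\dots,x_k)\in\R^{d\times k}$ with $\|x_i\|_2\le1$ and $|w^*\cdot(x_i-x_j)|\ge\gamma$ for $i\ne j$. The true ranking $\pi$ sorts the arms by decreasing $w^*\cdot x_i$.
\item The adversary picks a distribution on $[0,M]^k$ with mean $\mu\in\K_\pi$, and $r^{(t)}$ is drawn from it.
\item The learner sees $X$, plays an arm $\alpha_t$, and observes $r^{(t)}_{\alpha_t}$. With full information it observes all of $r^{(t)}$.
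\end{enumerate}
The learner's advantage over random play is $\Adv(T)=\E\sum_{t=1}^T\big(r^{(t)}_{\alpha_t}-\frac1k\sum_i r^{(t)}_i\big)$.
\end{definition}

\begin{remark}[The Information-Theoretic Value]
The best arm has advantage at least $W(\Delta)=\sum_j(1-j/k)\Delta_j$ per round, with equality when all gaps are tight. Against an oblivious adversary, an inefficient learner obtains $W(\Delta)T-O(M\sqrt{kT\log(kT)}/\gamma)$ by the usual construction of experts \cite{BPS09,DH13}. Indeed, the perceptron mispredicts the best arm at most $4/\gamma^2$ times. Guessing its mistakes and their corrections gives $(kT)^{O(1/\gamma^2)}$ experts, one of which is always right, and we can run EXP4 \cite{ACFS02} on them.
\end{remark}

This leads to the question that we address.
\begin{center}
\emph{How much of a given gap profile can a computationally efficient learner turn into reward?}
\end{center}

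\subsection{Our Results}

Our answer is the \emph{efficient value}
\begin{equation}\label{eq:V}
V(\Delta)=\sum_{j=1}^{k-1}\frac{\Phi_j}{j(j+1)},\qquad\text{where}\qquad
\Phi_j=\min_{0\le o\le k-1-j}\ \sum_{i=1}^j i\,\Delta_{o+i}.
\end{equation}
Setting $o=0$ in every term gives $W(\Delta)$. Thus $W$ is computed from the windows of ranks that start at the top, and $V$ from the least favorable window of each length. Some examples follow.
\begin{itemize}
\item If $\Delta_1\le\dots\le\Delta_{k-1}$, then $V=W$.
\item If $k=3$ and $\Delta_1>\Delta_2$, then $V=(\Delta_1+5\Delta_2)/6$, whereas $W=(4\Delta_1+2\Delta_2)/6$.
\item If $\Delta=(\delta,0,\dots,0)$, then $V=\delta/(k(k-1))=W/(k-1)^2$.
\item If $\Delta$ lists the gaps of the sequence $(1-i/k)^p$ with $p\ge1$, then $V/W\to1/p^2$ as $k\to\infty$.
\end{itemize}
We first show that $V$ is attainable. Write $H=\sum_{i=1}^{k-1}1/i=O(\log k)$.

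\begin{theorem}[Attaining the Efficient Value]\label{thm:upper}
In the setting of Definition~\ref{def:model}, there is an algorithm that is given $\Delta$, runs in time $O(k(d+k))$ per round, and obtains
\[
\Adv(T)\ge V(\Delta)\,T-3M\,(H^2T/\gamma)^{2/3}.
\]
With full information, the last term improves to $2MH^2\sqrt T/\gamma$.
\end{theorem}

For a common gap $\delta$ we have $V=W=(k-1)\delta/2$. This is optimal and is $k/2$ times the advantage in \cite{DKTZ24}, whose lower-order term is of order $T^{5/6}$.

The algorithm is a perceptron that subtracts a fixed reference vector from the rewards and multiplies the result by a graph Laplacian built from the current scores. The Laplacian plays the role of the inverse margin. For $k=2$ and full information, the update is essentially the Perspectron of \cite{CKST24}. A second algorithm removes the need to know the $k-1$ gaps.

\begin{theorem}[Unknown Gaps]\label{thm:adaptive}
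There is a bandit algorithm that is not given $\Delta$, runs in time $\mathrm{poly}(d,k)$ per round, and obtains
\[
\Adv(T)\ge V(\Delta)\,T-O\big(Mk^{5/4}\,T^{3/4}\log^{1/4}(kT)/\sqrt\gamma\big)
\]
for every profile $\Delta$ that the adversary respects.
\end{theorem}

For fixed $k,M,\eps$, both algorithms reach average advantage $V-\eps$ in $\widetilde O(\gamma^{-2})$ rounds. Our main lower bound shows that the cost jumps exactly at $V$. It holds even for \emph{i.i.d.\ instances}, in which $(X,r)$ has the same distribution in every round, and even with full information.

An SQ algorithm \cite{Kea98} with tolerance $\tau$ may ask for $\E\,\phi(X,r)$, for any $\phi$ with values in $[-1,1]$, and receives it up to error $\tau$. This models the use of about $\tau^{-2}$ samples. It outputs a policy $\alpha(X)\in[k]$, whose advantage is $\E[r_{\alpha(X)}-\frac1k\sum_ir_i]$. We say that it \emph{secures} $v$ if, on every i.i.d.\ instance with the given parameters, this advantage is at least $v$ with probability at least $2/3$.

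\begin{theorem}[Sharp Threshold]\label{thm:lower}
For every $k\ge2$, every profile $\Delta$ and every $\eps>0$ there is an $M$ such that the following holds for all $c>0$ and all sufficiently small $\gamma$, in some dimension $d=O(\gamma^{-2})$. Any SQ algorithm that secures $V(\Delta)+\eps$ makes $2^{\gamma^{-\Omega(1)}}$ queries or uses tolerance below $\gamma^{3/2-c}$.
\end{theorem}

In contrast, polynomially many queries of tolerance $\Omega(\gamma)$ secure $V(\Delta)-\eps$ (Remark~\ref{rem:sq}). Theorem~\ref{thm:lower} is a polynomial separation, and it does not exclude beating $V$ with a larger polynomial budget. We can exclude this for black-box reductions to online linear optimization (Remark~\ref{rem:blackbox}). We also show that no polynomial budget comes close to $W$ when the gaps are near the top.

\begin{theorem}[Gaps at the Top]\label{thm:top}
Let $D,R\ge1$ and $k\ge8(D+1)^2R$ be integers. Let $\Delta\ne0$ satisfy $\Delta_j=0$ for $j>R$. There is an $M$ such that the following holds for all sufficiently small $\gamma$, in some dimension $d=O(\gamma^{-2})$. Any SQ algorithm that secures
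\[
\frac{7(D+1)^2R}{k}\sum_j\Delta_j
\]
makes $2^{\gamma^{-\Omega(1)}}$ queries or uses tolerance below $\gamma^{D/4}$.
\end{theorem}

Take $R=1$. A top gap $\delta$ suffices information-theoretically for the advantage $(1-1/k)\delta$ of \cite{DKTZ24}. Yet any SQ algorithm of complexity $\mathrm{poly}(d,k,M,1/\gamma)$ secures only $O(\delta/k)$, with a constant that depends on the degree of the polynomial.

Both lower bounds use the hidden-subspace method of \cite{DKS17}. As in \cite{DKPZ21}, we obtain moment-matching distributions by duality, and as in \cite{DK22}, we turn polynomial scores into linear ones by a tensor embedding. The closest hardness result is that of \cite{DMRT25} for multiclass classification with random label noise. There, as in \cite{DK22,NT22}, the hard instance imitates a \emph{legal} instance with a constant best label. Such a construction cannot go below $W$. Ours must imitate a constant mean vector that is admissible for no ranking at all, and the main work is to find the flattest such vector. Hardness of attaining a worst-case value has also been shown for the different, non-contextual model of robust bandits \cite{KP26}.

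\subsection{Notation}

We write $e_i$ for the standard basis vectors, $\one_S$ for the indicator vector of a set $S$, and $\bar y$ for the average of the coordinates of $y$. For $n\le k$, we identify $\R^n$ with the first $n$ coordinates of $\R^k$. Let $C_n$ be the orthogonal projection onto the vectors that are supported on $[n]$ and sum to zero. The Helmert contrasts
\[
h_j=\tfrac1j\one_{[j]}-\tfrac1{j+1}\one_{[j+1]},\qquad 1\le j<k,
\]
are orthogonal, satisfy $\|h_j\|_2^2=1/(j(j+1))$, and sum to $e_1-\frac1k\one_{[k]}$. The first $n-1$ of them span the range of $C_n$. We will often use the identity
\begin{equation}\label{eq:helmert}
j(j+1)\,h_j\cdot y=\sum_{i\le j}(y_i-y_{j+1})=\sum_{i\le j}i\,(y_i-y_{i+1}).
\end{equation}
In the lower bounds, asymptotic notation refers to $\gamma\to0$ with all other parameters fixed.

\section{Attaining the Efficient Value}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. Put $\Phi_0=0$ and define the \emph{reference vector} $m\in\R^k$ by
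\[
m_k=0,\qquad m_j-m_{j+1}=(\Phi_j-\Phi_{j-1})/j.
\]
Since $\sum_{i\le j}i\Delta_{o+i}\ge\sum_{i\le j-1}i\Delta_{o+1+i}$, we have $\Phi_j\ge\Phi_{j-1}$, so $m$ is nonincreasing. By \eqref{eq:helmert},
\begin{equation}\label{eq:m}
h_j\cdot m=\frac{\Phi_j}{j(j+1)}\qquad\text{and}\qquad m_1-\bar m=V(\Delta).
\end{equation}

Both the algorithm and the matching lower bound rest on one property of $m$: up to a shift, its first $n$ coordinates are an average of rearrangements of \emph{any} $n$ admissible rewards. Only special rearrangements are needed. For a multiset $Y$ of $n$ numbers and $b\in\{\pm1\}^{n-1}$, define $Y^b\in\R^n$ as follows. For $j=n-1,\dots,1$, place in position $j+1$ the smallest unused element if $b_j=1$, and the largest if $b_j=-1$. The remaining element goes in position $1$. Let $\Phi(Y)=\sum_{y\in Y}(y-\min Y)$.

\begin{lemma}[Peeling]\label{lem:peel}
Let $Y$ consist of $n\ge2$ coordinates of an admissible vector. There is a distribution on $b$ such that $C_n\E[Y^b]=C_nm$. If $\Phi(Y)=\Phi_{n-1}$, it can be chosen with $b_{n-1}=1$ always.
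\end{lemma}

\begin{proof}
We first check that any $j+1$ coordinates $Y'$ of an admissible vector satisfy $\Phi(Y')\ge\Phi_j$. Let the lowest of them have rank $o+j+1$, so that $0\le o\le k-1-j$. The $i$-th highest has rank at most $o+i$, and so exceeds the lowest by at least $\Delta_{o+i}+\dots+\Delta_{o+j}$. Summing over $i\le j$ gives $\Phi(Y')\ge\sum_{i\le j}i\Delta_{o+i}\ge\Phi_j$.

Now choose $b_{n-1},\dots,b_1$ in this order. Let $Y'$ be the $j+1$ elements that are unused when $b_j$ is chosen. By \eqref{eq:helmert}, the quantity $j(j+1)h_j\cdot Y^b$ does not depend on $b_1,\dots,b_{j-1}$. It equals $\Phi(Y')\ge\Phi_j$ if $b_j=1$, and it is at most $0$ if $b_j=-1$. We can therefore choose the conditional law of $b_j$ to make its conditional mean $\Phi_j$, taking $b_j=1$ when $\Phi(Y')=\Phi_j$. Then $h_j\cdot\E[Y^b]=h_j\cdot m$ for all $j<n$, as required.
\end{proof}

\begin{corollary}\label{cor:compare}
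Let $\mu\in\K_\pi$ and suppose that $u_{\pi(1)}\ge\dots\ge u_{\pi(k)}$. Then $(\mu-m)\cdot C_nu\ge0$ for all $2\le n\le k$. Moreover, if $\mu\in[0,M]^k$, then $m\in[0,M]^k$.
\end{corollary}

\begin{proof}
Let $Y=\{\mu_1,\dots,\mu_n\}$. On $[n]$, the vectors $\mu$ and $C_nu$ are sorted in the same order. The rearrangement inequality gives $\mu\cdot C_nu\ge Y^b\cdot C_nu$ for every $b$, and we average using Lemma~\ref{lem:peel}. For the second statement, take $n=k$ to get $m_1-m_k=\E[Y^b_1-Y^b_k]\le M$.
\end{proof}

Corollary~\ref{cor:compare} holds however the arms are labeled. In particular, the learner may label them by its own scores and obtain $k-1$ linear inequalities that the true scores satisfy. Algorithm~1 combines them with nonnegative weights. The weights are chosen so that, at the learner's own slightly shifted scores, the combination equals its advantage minus $V$.

\begin{center}
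\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1: Bandits with a Known Gap Profile}

Set $w=0$ and $\rho_i=\frac1H\sum_{l=i}^{k-1}\frac1l\in[0,1]$ for $i\in[k]$. In each round:
\begin{enumerate}
\item Label the arms so that $w\cdot x_1\ge\dots\ge w\cdot x_k$, and set $u=X^\top w+\gamma\rho$.
\item For $j<k$ set $\sigma_j=\sum_{i\le j}i(u_i-u_{i+1})$. With the convention $1/\sigma_k=0$, set
\[
A=\sum_{j=1}^{k-1}\Big(\frac1{\sigma_j}-\frac1{\sigma_{j+1}}\Big)C_{j+1}.
\]
\item \emph{Full information:} play arm $1$ and set $g=XA(r-m)$.

\emph{Bandit feedback:} with probability $1-q$, play arm $1$ and set $g=0$. Otherwise play arm $i$ with probability $p_i=A_{ii}/\tr A$, and set $g=\frac{r_i-m_i}{qp_i}XAe_i$.
\item Replace $w$ by the projection of $w+\lambda g$ onto the unit ball.
\end{enumerate}}}
\end{center}

\begin{lemma}\label{lem:round}
In every round of Algorithm~1,
\[
V(\Delta)-(\mu_1-\bar\mu)\le \big(XA(\mu-m)\big)\cdot(w^*-w).
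\]
Moreover, $A_{ii}>0$ and $\|XAe_i\|_2\le2A_{ii}$ for all $i$, and $\tr A\le H^2/\gamma$.
\end{lemma}

\begin{proof}
We have $u_i-u_{i+1}\ge\gamma/(iH)$. Hence $\sigma_j$ is strictly increasing and $\sigma_j\ge j\gamma/H$. In particular, all coefficients in the definition of $A$ are positive.

Let $P_j$ be the orthogonal projection onto $h_j$. Since $C_{j+1}=P_1+\dots+P_j$, we have $A=\sum_jP_j/\sigma_j$. By \eqref{eq:helmert}, $P_ju=\sigma_jh_j$. Thus $Au=\sum_jh_j=e_1-\frac1k\one_{[k]}$, and \eqref{eq:m} gives
\begin{equation}\label{eq:own}
(\mu-m)\cdot Au=\mu_1-\bar\mu-V(\Delta).
\end{equation}
Next let $u^*=X^\top w^*+\gamma\rho$. The true scores are $\gamma$-separated and $\rho\in[0,1]^k$, so $u^*$ is still weakly sorted by the true ranking. Corollary~\ref{cor:compare} gives $(\mu-m)\cdot Au^*\ge0$. Subtracting \eqref{eq:own} and using $u^*-u=X^\top(w^*-w)$ proves the first statement.

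The matrix $A$ is symmetric, with positive diagonal, nonpositive off-diagonal entries and zero row sums. Therefore $\|XAe_i\|_2\le\|Ae_i\|_1=2A_{ii}$. Finally, $\tr A=\sum_j1/\sigma_j\le H^2/\gamma$.
\end{proof}

It remains to sum over the rounds, for which we use the basic inequality of online gradient descent.

\begin{fact}[\cite{Zin03}]\label{fact:ogd}
If $w'$ is the projection of $w+\lambda g$ onto the unit ball and $\|w^*\|_2\le1$, then
\[
g\cdot(w^*-w)\le\frac{\|w-w^*\|_2^2-\|w'-w^*\|_2^2}{2\lambda}+\frac\lambda2\|g\|_2^2.
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $G=2MH^2/\gamma$, and set $q=1$ in the full-information case. Under either feedback, the conditional mean of $g$ is $XA(\mu-m)$. By Corollary~\ref{cor:compare}, $\|r-m\|_\infty\le M$. Lemma~\ref{lem:round} then gives $\|g\|_2\le G$ with full information and $\|g\|_2\le G/q$ in an exploration round. In both cases $\E\|g\|_2^2\le G^2/q$. With $\lambda=\sqrt{q/T}/G$, Lemma~\ref{lem:round} and Fact~\ref{fact:ogd} yield
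\[
V(\Delta)T-\E\sum_{t=1}^T\big(\mu^{(t)}_1-\bar\mu^{(t)}\big)\le\frac1{2\lambda}+\frac{\lambda TG^2}{2q}=G\sqrt{T/q}.
\]
This proves the full-information bound. With bandit feedback, exploration costs at most a further $qMT$, and we take $q=(H^4/(\gamma^2T))^{1/3}$. If this exceeds $1$, the claimed bound is trivial because $V(\Delta)\le M$. Each entry of $A$ is obtained from suffix sums of its coefficients, which gives the running time.
\end{proof}

\begin{remark}[SQ Implementation]\label{rem:sq}
The mean of a random vector in the unit ball of $\R^d$ can be estimated to Euclidean error $\delta$ with $O(d)$ queries of tolerance $\Omega(\delta)$ \cite{FGV17}. On an i.i.d.\ instance, run $O(G^2/\eps^2)$ steps of Algorithm~1, replacing $g$ by an estimate of its mean with error $\eps/8$. By the proof above, the best iterate has advantage at least $V(\Delta)-\eps/2$, and one more query per iterate identifies a nearly best one. Thus tolerance $\Omega(\eps\gamma/(MH^2))$ suffices to secure $V(\Delta)-\eps$.
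\end{remark}

The proof of Theorem~\ref{thm:adaptive} assigns each inequality of Corollary~\ref{cor:compare} to a separate learner, which then has only one unknown number to estimate. It appears in Appendix~\ref{app:adaptive}.

\section{Statistical Query Lower Bounds}\label{sec:lower}

In this section we prove Theorems~\ref{thm:lower} and~\ref{thm:top}. Both reduce to constructing a low-dimensional instance whose mean reward looks constant to polynomials of low degree.

\begin{definition}[Template]
An $(e,D)$-template consists of a random vector $z\in\R^n$ with bounded density and compact support, polynomials $s_1,\dots,s_k$ of degree at most $e$, a bounded function $\mu(z)\in\R^k$, and a vector $a\in\R^k$, such that:
\begin{enumerate}
\item[(i)] on the support, the scores $s_i(z)$ are distinct and $\mu(z)$ is admissible for their ranking;
\item[(ii)] $\E[(\mu(z)-a)P(z)]=0$ for every polynomial $P$ of degree at most $D$;
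\item[(iii)] the moments of $z$ of degree at most $D$ equal those of $\mathcal N(0,I_n)$.
\end{enumerate}
Its \emph{value} is $\max_ia_i-\bar a$.
\end{definition}

The next lemma is the hidden-subspace argument of \cite{DKS17,DKPZ21}, with the margin kept under control. We prove it in Appendix~\ref{app:embed}.

\begin{lemma}\label{lem:embed}
Given an $(e,D)$-template of value $v$, there is an $M$ such that the following holds for all $v'>v$, $c>0$ and all sufficiently small $\gamma$, in some dimension $d=O(\gamma^{-2})$. Any SQ algorithm that secures $v'$ makes $2^{\gamma^{-\Omega(1)}}$ queries or uses tolerance below $\gamma^{(D+1)/(2e)-c}$.
\end{lemma}

\subsection{The Threshold for Every Profile}

We imitate a slightly tilted copy of the reference vector,
\[
a=m+\theta,\qquad \theta_i=\eps(k-i)/k.
\]
Since $m$ is nonincreasing, \eqref{eq:m} gives $\max_ia_i-\bar a\le V(\Delta)+\eps/2$. For $b\in\{\pm1\}^{k-1}$, let $\pi_b$ be the ranking in which arm $j+1$ is below all of the arms $1,\dots,j$ if $b_j=1$, and above all of them if $b_j=-1$. We abbreviate $\K_b=\K_{\pi_b}$.

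\begin{lemma}\label{lem:moments}
For every $D$ there are a finitely supported random vector $y\in(\R\setminus\{0\})^{k-1}$ and a function $\mu(y)\in\K_{\sign(y)}$ such that $\E[(\mu(y)-a)P(y)]=0$ for all polynomials $P$ of degree at most $D$.
\end{lemma}

\begin{proof}
We argue by duality. For a multi-index $\alpha$, write $y^\alpha=\prod_jy_j^{\alpha_j}$. The main step is to exclude dual certificates that consist of a single monomial.

\begin{claim}\label{clm:monomial}
Fix a multi-index $\alpha$ and $p\in\R^k$. If $b^\alpha(\mu-a)\cdot p\ge0$ for all $b\in\{\pm1\}^{k-1}$ and all $\mu\in\K_b$, then $p=0$.
\end{claim}

\begin{proof}
Suppose that $p\ne0$. The set $\K_b$ is invariant under adding a constant to all coordinates, so $\sum_ip_i=0$. Let $j+1\ge2$ be the last index at which $p$ is nonzero.

The set $\K_b$ is also closed under adding positive multiples of $\one_S$, for any initial segment $S$ of $\pi_b$. Hence $b^\alpha\sum_{i\in S}p_i\ge0$. It follows that $b^\alpha p_i\ge0$ if $i$ is the highest of the arms in $[j+1]$, and $b^\alpha p_i\le0$ if $i$ is the lowest of them.

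Arm $j+1$ is the lowest when $b_j=1$ and the highest when $b_j=-1$. Thus $b^\alpha b_jp_{j+1}\le0$ for all $b$. Taking $b=(1,\dots,1)$ shows that $p_{j+1}<0$, and therefore $b^\alpha=b_j$ for all $b$. Each arm $i\le j$ is the highest for some $b$ with $b_j=1$: set all entries to $1$, except that $b_{i-1}=-1$ if $i>1$. So $p_1,\dots,p_j\ge0$, and they are not all zero. Consequently,
\[
\theta\cdot p=\sum_{i\le j}p_i(\theta_i-\theta_{j+1})>0.
\]

Let $f_i=\sum_{l\ge i}\Delta_l$ and $F=\{f_1,\dots,f_k\}$, so that $F^b\in\K_b$ for every $b$. Let $o$ attain the minimum defining $\Phi_j$ in \eqref{eq:V}. Fix $b_{j+1},\dots,b_{k-1}$ with exactly $o$ entries equal to $-1$. The values left for positions $1,\dots,j+1$ are then $Y=\{f_{o+1},\dots,f_{o+j+1}\}$, and $\Phi(Y)=\Phi_j$. By Lemma~\ref{lem:peel}, we can draw $b_1,\dots,b_j$ so that $b_j=1$ and $C_{j+1}\E[F^b]=C_{j+1}m$. Since $p=C_{j+1}p$, we obtain the contradiction
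\[
0\le\E[(F^b-a)\cdot p]=(m-a)\cdot p=-\theta\cdot p<0.\qedhere
\]
\end{proof}

Consider the vectors $\big(y^\alpha(\mu-a)\big)_{|\alpha|\le D}$, where $y$ has nonzero coordinates and $\mu\in\K_{\sign(y)}$. Suppose that $0$ is not in their convex hull. Since the dimension is finite, there are vectors $p_\alpha\in\R^k$, not all zero, with
\[
\sum_{|\alpha|\le D}y^\alpha(\mu-a)\cdot p_\alpha\ge0\qquad\text{for all such }y,\mu.
\]
Substitute $y_j=b_jx^{(D+1)^j}$ with $x>0$. Distinct multi-indices give distinct powers of $x$. Among those with $p_\alpha\ne0$, let $\alpha$ give the largest power. Dividing by this power and letting $x\to\infty$ shows that $b^\alpha(\mu-a)\cdot p_\alpha\ge0$ for all $b$ and all $\mu\in\K_b$. This contradicts Claim~\ref{clm:monomial}.

So $0$ is a finite convex combination of these vectors, which defines a distribution on pairs $(y,\mu)$. We set $\mu(y)=\E[\mu\mid y]$, which lies in $\K_{\sign(y)}$ by convexity.
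\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:moments} with $D=2$. Let $y'$ be $y$ plus independent noise that is uniform on a centered cube. We take the cube so small that its translates around the atoms are disjoint and avoid the coordinate hyperplanes. Assign the mean $\mu(y)$ to the whole cube around $y$. Averaging a quadratic polynomial of $y'$ over the noise gives a quadratic polynomial of $y$, so condition (ii) holds for $y'$.

Set $s_1=0$ and $s_{j+1}=-\Lambda^jy'_j$. For a large constant $\Lambda$, we have $|s_1|<\dots<|s_k|$ on the support. The scores therefore induce the ranking $\pi_{\sign(y)}$, which gives (i). Finally, let $z$ be an invertible affine image of $y'$ with mean zero and identity covariance. This gives (iii), preserves (i) and (ii), and keeps the scores affine. We have built a $(1,2)$-template of value at most $V(\Delta)+\eps/2$, and Lemma~\ref{lem:embed} completes the proof.
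\end{proof}

\begin{remark}[Black-Box Reductions]\label{rem:blackbox}
Algorithm~1 uses the contexts only through an online linear optimizer. It receives $k$ predicted scores, returns a linear loss on score vectors, and relies only on the expected regret against $w^*$. No reduction of this form guarantees more than $V(\Delta)+\eps$ per round, at any horizon.

To see this, take $d=1$, let $X$ be a fixed multiple of the score vector above, and draw $r$ as in Appendix~\ref{app:embed}. Then $\E[X\mid r]=\E X$. An optimizer that runs gradient descent with $\E X$ in place of $X$ therefore keeps its expected regret bound against every fixed $w$. Its predictions carry no information about the current round, so the advantage per round is at most $\max_ia_i-\bar a$.
\end{remark}

\subsection{Super-Polynomial Hardness for Gaps at the Top}

Lemma~\ref{lem:moments} provides condition (ii) in every degree, but an affine map provides (iii) only in degree two. With many arms we can satisfy both. We let the approximate value of $z$ select a large group of arms, and we let its low-order digits select the best arms within that group.

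\begin{proof}[Proof of Theorem~\ref{thm:top}]
By scaling the rewards, assume that $\sum_j\Delta_j=1$. Let $J=D+1$ and $n=\lfloor k/(JR)\rfloor\ge8J$. Identify the first $JRn$ arms, in lexicographic order, with the triples $(g,p,\nu)\in[J]\times[R]\times[n]$. We call $g$ the group of the arm and $(g,\nu)$ its team. The remaining arms form group $J+1$ and have no team. For an arm $i$ in group $g$, and for $p\in[R]$, define
\[
a_i=\frac{5(J+1-g)}n+\frac{k-i}{nk},\qquad
\beta_p=2+\frac pR+2\sum_{j\ge R+1-p}\Delta_j.
\]
The sequence $\beta_p$ is increasing and lies in $[2,5]$. Also $0\le a_i\le6J/n<1$. Since $n\ge\frac89k/(JR)$, we have $\max_ia_i-\bar a<7J^2R/k$.

\paragraph{Rewards}
One team $(g,\nu)$ will be \emph{active}. Given this team, let
\[
\mu^0_i=a_i+\beta_p\big(\one\{\nu'=\nu\}-1/n\big)\quad\text{if }i=(g,p,\nu'),
\qquad \mu_i^0=a_i\quad\text{if $i$ is outside group $g$}.
\]
Rank the active arms first, by decreasing index, and then the other arms, by increasing index. We check that $\mu^0$ satisfies all gap constraints for this ranking strictly.
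\begin{itemize}
\item The active arms of ranks $j$ and $j+1\le R$ differ by $(1-1/n)(2\Delta_j+1/R)-1/k>\Delta_j$.
\item The arm of rank $R$ has mean at least $\beta_1/2\ge1+\Delta_R$, while inactive arms have mean below $1$.
\item The inactive means decrease strictly with the index, because $\beta_p$ is increasing and lies in $[0,5]$.
\end{itemize}

\paragraph{Moments}
Gauss--Hermite quadrature gives distinct nodes $\zeta_1,\dots,\zeta_J$ and positive weights $\omega^0_1,\dots,\omega^0_J$ that match the Gaussian moments up to degree $2J-1\ge D$. For a small $\delta>0$, put
\[
z=\zeta_g+\delta(\nu+\xi),
\]
where $g\sim\omega$, $\nu$ is uniform on $[n]$, and $\xi$ is uniform on $[-1/4,1/4]$, all independently. The intervals for different pairs $(g,\nu)$ are disjoint, so $z$ determines the active team.

To choose $\omega$, consider the $J\times J$ matrix $B_\delta=(\E[z^l\mid g])_{0\le l\le D,\ g\in[J]}$. As $\delta\to0$, it converges to an invertible Vandermonde matrix. Let $\omega$ be the vector for which $B_\delta\omega$ lists the Gaussian moments. Then $\omega$ sums to one and converges to $\omega^0$. So it is a probability vector for small $\delta$, and (iii) holds.

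Since $\E[\mu^0-a\mid g]=0$, we have $\E[(\mu^0-a)z^l]\to0$ for all $l\le D$. The matrix $B_\delta\,\mathrm{diag}(\omega)$ has a bounded inverse. Hence there are corrections $\kappa(g)\in\R^k$, tending to zero, such that $\mu=\mu^0+\kappa(g)$ satisfies (ii) exactly. We fix $\delta$ small enough that $\mu$ remains admissible.

\paragraph{Scores}
For an arm $i$ in team $(g,\nu)$, let $Q_i(z)=(z-\zeta_g-\delta\nu)^2-\delta^2/4$. For an arm with no team, let $Q_i=1$. On the support, $Q_i$ is bounded away from zero and is negative exactly when $i$ is active. For large $\Lambda$, the scores $s_i=-\Lambda^iQ_i(z)$ increase in absolute value with $i$. They therefore induce the ranking specified above, and (i) holds.

We have built a $(2,D)$-template of value less than $7J^2R/k$. Lemma~\ref{lem:embed} with $c=1/4$ completes the proof.
\end{proof}

\section{Conclusions and Open Problems}

We determined how much of a gap profile efficient SQ learners can collect at the sample size that solves the problem statistically. The answer $V(\Delta)$ is attained online, under bandit feedback, and without knowledge of the profile. It equals the information-theoretic value for a common gap, but it can be smaller already for three arms.

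The main remaining question is whether, for fixed $k$, a larger polynomial budget can beat $V$. By Lemma~\ref{lem:moments}, correlations between rewards and scores can be removed in every fixed degree. What limits Theorem~\ref{thm:lower} is the information in the higher moments of the contexts themselves. Our lower bounds also allow $M$ to be a large constant, and we do not know the threshold when the reward range is close to $\sum_j\Delta_j$.

\appendix
\section*{Appendix}

\section{Omitted Proofs from Section~\ref{sec:upper}}
\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

Write $\bar y_{[j]}$ for the average of the first $j$ coordinates of $y$, and let $v_n=m_1-\bar m_{[n]}$. Then $v_1=0$, $v_k=V(\Delta)$ and $0\le v_n<M$. We think of $v_n$ as the advantage still available once $n$ candidate arms remain. Algorithm~2 eliminates arms in stages and keeps a nearly optimistic estimate $\hat v_n$ of each $v_n$. Its parameters are
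\[
L=\ln(kT^3),\quad q=\Big(\frac{k^5L}{\gamma^2T}\Big)^{1/4},\quad \eps=\frac{qM}k,\quad G=\frac{18kM}\gamma,\quad \lambda=\frac{\eps q}{8G^2},\quad \kappa=\frac{\eps\lambda}{L+3}.
\]
We may assume that $q\le1$, since otherwise the theorem is trivial.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 2: Bandits with an Unknown Gap Profile}

Set $\hat v_1=0$, and set $w_n=0$ and $\hat v_n=M$ for $n=2,\dots,k$. In each round:
\begin{enumerate}
\item Start with all arms. While $n\ge2$ arms remain, \emph{visit} $n$:
\begin{enumerate}
\item Label the remaining arms $1,\dots,n$ by decreasing $w_n\cdot x_i$. Define $u_i(w)=w\cdot x_i+\gamma\one\{i=1\}$. Let $u=u(w_n)$ and $\sigma=\sum_{j<n}j(u_j-u_{j+1})\ge\gamma$.
\item Keep the first $j<n$ arms with probability $p_j=j(u_j-u_{j+1})/\sigma$.
\end{enumerate}
\item With probability $1-q$, play the surviving arm and set $\hat r=0$. Otherwise play a uniformly random arm $i\in[k]$ and set $\hat r=(k/q)r_ie_i$.
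\item For each visited $n$, let $\psi$ be the least concave majorant of $j\mapsto j(\hat v_n-\hat v_j)$ on $\{0,\dots,n\}$, where the value at $0$ is $0$. Put $\hat m_j=\psi(j)-\psi(j-1)$. Using the labeling and $\sigma$ of that visit, define the affine loss
\[
\ell_n(w)=(\hat m-C_n\hat r)\cdot u(w)/\sigma.
\]
\item For each visited $n$, set $\hat v_n\gets\min\{M,\ \hat v_n-\kappa(\ell_n(w_n)-\eps)\}$. Then replace $w_n$ by the projection of $w_n-\lambda\nabla\ell_n$ onto the unit ball.
\end{enumerate}}}
\end{center}

Let $\E'$ denote expectation conditional on the past, the adversary's choices in the current round, and Step~1. Thus $\E'\hat r=\mu$. Consider the invariant
\begin{equation}\label{eq:inv}
\hat v_n\ge v_n-(n-1)\eps\qquad\text{for all }n.
\end{equation}
Let $t^*$ be the first round after which it fails, or $T$ if it never fails. At the start of each round $t\le t^*$, all $\hat v_n$ lie in $[-M,M]$. Since $\psi(0)=\psi(n)=0$, we then have $\|\hat m\|_1=2\max\psi\le4kM$. Also $\|u(w)\|_\infty\le3$ on the unit ball, because $\gamma\le2$. So both $|\ell_n(w)|$ and $\|\nabla\ell_n\|_2$ are at most $Z=3(4kM+2\|\hat r\|_1)/\gamma$, which satisfies
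\[
Z\le G/q,\qquad \lambda Z\le1/8,\qquad \E'Z^2\le2G^2/q.
\]
Call a visit to $n$ in a round $t\le t^*$ \emph{safe} if $\hat v_n\le v_n-(n-2)\eps$.

\begin{claim}\label{clm:safe}
At a safe visit, $\E'\ell_n(w^*)\le0$.
\end{claim}

\begin{proof}
By \eqref{eq:inv}, we have $\hat v_n-\hat v_j\le v_n-v_j$ for all $1\le j\le n$. The numbers $j(v_n-v_j)$ are the partial sums of $C_nm$, and they are concave in $j$ because $m$ is nonincreasing. Hence $\psi(j)\le j(v_n-v_j)$. Let $u^*=u(w^*)$, which is weakly sorted by the true ranking, and let $u^\downarrow$ be its decreasing rearrangement. Then
\[
\hat m\cdot u^*\le\hat m\cdot u^\downarrow\le (C_nm)\cdot u^\downarrow\le (C_n\mu)\cdot u^*.
\]
The first step is the rearrangement inequality, and the second is summation by parts. The third is Corollary~\ref{cor:compare}, applied with the $n$ remaining arms labeled in their true order.
\end{proof}

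\begin{claim}\label{clm:inv}
The invariant \eqref{eq:inv} fails with probability at most $1/T$.
\end{claim}

\begin{proof}
At a safe visit to $n$, let $Y=\ell_n(w^*)+\lambda Z^2/2$, so that $|Y|\le17Z/16$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and Claim~\ref{clm:safe}, we get
\[
\E'e^{\lambda Y}\le1+2\lambda^2\E'Z^2\le e^{\lambda\eps}.
\]
Fix $n$ and an interval of rounds. By iterated conditioning and Markov's inequality, the sum of $Y-\eps$ over the safe visits to $n$ in the interval exceeds $L/\lambda$ with probability at most $e^{-L}$. By a union bound, with probability at least $1-1/T$ this happens for no $n$ and no interval.

Assume that this is so, and suppose that \eqref{eq:inv} fails for $n$ after round $t^*$. Let $t_0\le t^*$ be the last round that starts with $\hat v_n>v_n-(n-2)\eps$. It exists because initially $\hat v_n=M>v_n$. All visits to $n$ in $(t_0,t^*]$ are safe, and the cap $M$ is inactive in rounds $t_0,\dots,t^*$. In round $t_0$, the estimate $\hat v_n$ drops by at most $\kappa Z\le\kappa/\lambda$. By Fact~\ref{fact:ogd}, its total drop over the visits in $(t_0,t^*]$ is
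\[
\kappa\sum(\ell_n(w_n)-\eps)\le\kappa\Big(\frac2\lambda+\sum(Y-\eps)\Big)\le\frac{\kappa(L+2)}\lambda.
\]
The two drops add up to at most $\eps$, so \eqref{eq:inv} still holds for $n$. This is a contradiction.
\end{proof}

We now bound the advantage. At any visit, summation by parts and $\psi(j)\ge j(\hat v_n-\hat v_j)$ give
\[
\E'\ell_n(w_n)\ge\sum_{j<n}p_j\big[\hat v_n-\hat v_j-(\bar\mu_{[j]}-\bar\mu_{[n]})\big].
\]
The bracketed terms telescope along the eliminations of a round. Therefore, conditional on the past, the expected advantage of the surviving arm is at least $\hat v_k-\E\sum_{n\text{ visited}}\ell_n(w_n)$.

In rounds $t\le t^*$ we have $\hat v_k\ge V(\Delta)-k\eps$, and the event $t\le t^*$ is determined by the past. After round $t^*$, each $\hat v_n$ is at least $-M-\eps\ge-2M$. So the update rule implies that the losses $\ell_n(w_n)$ up to round $t^*$ sum to at most $\eps T+3M/\kappa$, for each $n$. By Claim~\ref{clm:inv}, the rounds after $t^*$ cost at most $2M$ in expectation. Exploration costs at most $qMT$. Altogether,
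\[
V(\Delta)T-\Adv(T)\le2k\eps T+\frac{3kM}\kappa+qMT+2M=O\Big(qMT+\frac{Mk^5L}{\gamma^2q^3}\Big)=O(qMT).
\]
Substituting the value of $q$ completes the proof. \qed

\section{Omitted Proofs from Section~\ref{sec:lower}}
\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

\paragraph{Rewards}
Add a common constant to all coordinates of $\mu$ and $a$, so that $1\le\mu_i(z)\le B$ for some $B$. Let $M=(k+1)B$. Given $z$, let $r=Me_i$ with probability $\mu_i(z)/M$, and let $r=0$ otherwise. Then $\E[r\mid z]=\mu(z)$, and the probability of each outcome is affine in $\mu(z)$. By (ii) and (iii), the law of $z$ given $r$ matches the Gaussian moments up to degree $D$. Its density relative to $\mathcal N(0,I_n)$ is thus $1+F_r$, where $F_r$ is bounded and has only Hermite components of degree above $D$. Let $\chi=\max_r\|F_r\|_\infty^2$.

\paragraph{Instances}
Let $\mathcal P_0$ be the law of $(\xi,r)$, where $\xi\sim\mathcal N(0,I_N)$ is independent of $r$. For $U\in\R^{N\times n}$ with orthonormal columns, let $\mathcal P_U$ have density $1+F_r(U^\top\xi)$ relative to $\mathcal P_0$. Under $\mathcal P_U$, the pair $(U^\top\xi,r)$ is distributed as $(z,r)$, and the rest of $\xi$ is an independent Gaussian.

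Write $s_i(z)=S_i\cdot(1,z)^{\otimes e}$ and $S=(\sum_i\|S_i\|_2^2)^{1/2}$. Define the unit vectors
\[
x_i=\frac{e_i\otimes(1,\xi)^{\otimes e}}{(1+\|\xi\|_2^2)^{e/2}},\qquad
w^*=\frac1S\sum_ie_i\otimes\big(\mathrm{diag}(1,U)^{\otimes e}S_i\big).
\]
The map from $\xi$ to the context does not involve $U$, and
\[
w^*\cdot x_i=\frac{s_i(U^\top\xi)}{S(1+\|\xi\|_2^2)^{e/2}}.
\]
The instance indexed by $U$ is $\mathcal P_U$ conditioned on $\|\xi\|_2^2\le2N$. This conditioning preserves $\E[r\mid\xi]$ and changes the law by $e^{-\Omega(N)}$ in total variation. By (i) and compactness, the instance has admissible means and margin at least $c_0N^{-e/2}$, for a constant $c_0>0$. We take the largest $N$ with $c_0N^{-e/2}\ge\gamma$. Then $N=\Theta(\gamma^{-2/e})$ and $d=k(N+1)^e=O(\gamma^{-2})$.

\paragraph{Correlations}
Fix a small $\delta>0$. For independent uniformly random $U,U'$, each entry of $U^\top U'$ exceeds $x$ in absolute value with probability at most $2e^{-Nx^2/2}$. A union bound gives a family $\mathcal U$ of $2^{\Omega(N^{2\delta})}$ matrices such that $\|U^\top U'\|_{\mathrm{op}}\le N^{\delta-1/2}$ for distinct members.

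In the singular bases of $U^\top U'$, the coordinates of $U^\top\xi$ and $U'^\top\xi$ form independent Gaussian pairs under $\mathcal P_0$, whose correlations are the singular values. Expanding in Hermite polynomials and applying Cauchy--Schwarz gives
\[
\big|\E_{\mathcal P_0}[F_r(U^\top\xi)F_r(U'^\top\xi)]\big|\le\chi N^{(\delta-1/2)(D+1)}.
\]
We may assume that $c<(D+1)/(2e)$. Put $\tau=\gamma^{(D+1)/(2e)-c}$, which tends to zero. If $\delta$ is small in terms of $c$, the bound above is at most $\tau^2/8$ for all small $\gamma$.

\paragraph{Queries}
Say that a query $\phi$ \emph{exposes} $U$ if $|\E_{\mathcal P_U}\phi-\E_{\mathcal P_0}\phi|>\tau/2$. Suppose that $\phi$ exposes $K$ members of $\mathcal U$. Sum the corresponding functions $F_r(U^\top\xi)$, each with the sign of its correlation with $\phi$. Cauchy--Schwarz gives
\[
K^2\tau^2/4\le K\chi+K^2\tau^2/8,\qquad\text{so}\qquad K\le8\chi/\tau^2.
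\]

Consider an algorithm that makes $Q$ queries of tolerance at least $\tau$, and an oracle that returns $\E_{\mathcal P_0}\phi$ whenever this is a valid answer. Fix the algorithm's coins, run it on the answers $\E_{\mathcal P_0}\phi$, and let $\alpha$ be the resulting policy. Append the query $(r_{\alpha(X)}-\bar r)/M$. Under $\mathcal P_0$, the reward vector is independent of $X$ and has mean $a$, so this query has expectation at most $v/M$.

At most $8(Q+1)\chi/\tau^2$ members of $\mathcal U$ are exposed by these $Q+1$ queries. For every other $U$, all the answers are valid for the conditioned instance, because $e^{-\Omega(N)}=o(\tau)$. On such an instance the algorithm outputs $\alpha$, whose advantage is at most $v+M\tau<v'$. Averaging over the coins and over $U\in\mathcal U$, success with probability $2/3$ requires
\[
Q+1\ge\frac{\tau^2|\mathcal U|}{12\chi}=2^{\gamma^{-\Omega(1)}}.
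\]
This completes the proof. \qed

\end{document}
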